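# Exact Worst-Case Age of Information in Spatially Distributed Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Age of Information (AoI) when $N\ge2$ saturated nodes send updates to a base station with fixed, location-dependent transmission probabilities, over an interference-limited Rayleigh fading channel with capture threshold $\theta$. For every $N$, every $\theta>0$ and every path loss exponent, we show that the supremum over node locations of the optimal min-max AoI is
$$N\max\Big\{1,\ \frac{\theta}{1+\theta}\Big(1+\frac1{N-1}\Big)^{N-1}\Big\}.$$
The optimal arithmetic and geometric mean AoI have the same supremum. This sharpens and extends the bound of Jones and Modiano, which concerns $\theta=1$ and $N\to\infty$. Equidistant nodes form the worst topology exactly when $\theta$ is at least a critical value, which tends to $1/(e-1)$. Below that value, every topology supports AoI less than $N$ at all nodes. Finally, we find the best constants, uniform in the weights and locations, in the square-root upper and lower bounds on weighted sum AoI.

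## I. Introduction

Monitoring and control systems often consist of many small devices reporting to one receiver. The value of a report decays with time, and Age of Information (AoI) [1] captures this by tracking how old the receiver's latest update from each device is. When central scheduling is impractical, the devices share the channel by random access. In [2], the authors optimize slotted ALOHA for AoI on a collision channel.

When devices lie at different distances from the receiver, a strong packet can survive a collision with a weak one. In [3], the authors account for this capture effect and adapt transmission probabilities to node locations in order to optimize throughput. In [4], Jones and Modiano do so for AoI. Their performance bound [4, Theorem 5] states that, for path loss exponent $\beta=2$ and capture threshold $\theta=1$, the optimal average and min-max AoI divided by $N$ lie between $1$ and $e/2$ as $N\to\infty$. The upper bound is reached when all nodes lie on a circle around the base station. This leaves open networks of a fixed size and all other thresholds. Both matter in practice: the subsequent testbed in [5] has seven transmitters and thresholds of about $3.16$ and $56$.

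Sharp bounds for finite $N$ are known when location plays no role. On the collision channel, every throughput vector with sum at most $(1-1/N)^{N-1}$ is achievable [6]. Capture can only help, so this bounds min-max AoI by $N(1+\frac1{N-1})^{N-1}$ for all $\theta$. In [7], the authors study capture with equal mean powers, where the throughput formula is a rescaled collision formula. In [8], the authors show that total throughput is maximized by probabilities in $\{0,1\}$. They solve the case of equal mean powers in closed form and treat unequal powers by search.

In this work, we determine the worst case in the model of [4] exactly, for all $N\ge 2$, $\theta>0$ and $\beta>0$. At $\theta=1$, the limit $e/2$ is replaced by the smaller constant $\frac12(1+\frac1{N-1})^{N-1}$, which is valid and attained for every $N$. As $\theta$ decreases through an explicit critical value, the worst case switches from a circle to nodes at widely separated distances. These results follow from inner and outer bounds on the achievable region, which also cover arbitrary weights. Our proofs do not use the asymptotic bound of [4].

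Section II describes the model. Section III bounds the achievable region, and Section IV derives the performance bounds. Section V shows how nodes that know their own success probabilities can meet the upper bound without knowing locations. Section VI evaluates the constants. The longer proofs are in the Appendix.

## II. System Model

We use the model of [4]. There are $N\ge2$ nodes, and node $i$ is at distance $r_i\in(0,1]$ from the base station. Its mean received power is $s_i=r_i^{-\beta}$, where $\beta>0$. In every slot it sends a fresh update with probability $p_i$, independently across nodes and slots. Received powers are multiplied by independent unit-mean exponential fading variables. Noise is neglected, and a packet is decoded when its signal to interference ratio exceeds $\theta>0$.

Define
$$b(x,y)=\frac{\theta y}{x+\theta y},\qquad b_{ij}=b(s_i,s_j),\qquad a=\frac{\theta}{1+\theta}.$$
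By [4, eqs. (5) and (8)], the throughput and the time average expected AoI of node $i$ are
$$\tau_i(\boldsymbol p)=p_i\prod_{j\ne i}(1-b_{ij}p_j),\qquad h_i=\frac1{\tau_i}. \tag{1}$$
We write $T=\sum_i\tau_i$ for the total throughput. Only ratios of powers enter (1), so we may rescale $\boldsymbol s$ freely.

The achievable region $H(\boldsymbol r)$ is the set of vectors $\boldsymbol h$ obtained from $\boldsymbol p\in(0,1]^N$. A positive vector $\boldsymbol t$ is *feasible* if $\boldsymbol t\le\boldsymbol\tau(\boldsymbol p)$ componentwise for some such $\boldsymbol p$. We call $\boldsymbol r$ a *ring* if all its entries are equal.

Our results involve the constants
$$e_N=\Big(1+\frac1{N-1}\Big)^{N-1},\qquad \theta_N=\frac1{e_N-1},$$
$$C_N=\max\{1,\,a e_N\},\qquad c_N=\min_{K\in\{1,\dots,N\}}\frac{(1+\theta)^{K-1}}{K}.$$
Note that $ae_N\ge1$ if and only if $\theta\ge\theta_N$. The critical thresholds start at $\theta_2=1$ and $\theta_3=4/5$, and decrease to $1/(e-1)>0.58$.

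## III. Bounds on the AoI Achievability Region

We first record that feasible throughputs can be met exactly. The proof is the standard monotone iteration from power control [9]. Closely related results for random access with capture appear in [10].

**Lemma 1.** *If $\boldsymbol t$ is feasible, then the iteration*
$$p_i^{(0)}=0,\qquad p_i^{(l+1)}=\frac{t_i}{\prod_{j\ne i}\big(1-b_{ij}p_j^{(l)}\big)} \tag{2}$$
*increases to a vector $\boldsymbol p\in(0,1]^N$ with $\boldsymbol\tau(\boldsymbol p)=\boldsymbol t$.*

*Proof.* Suppose $\boldsymbol t\le\boldsymbol\tau(\bar{\boldsymbol p})$. The update map is continuous and order preserving, and it sends $\bar{\boldsymbol p}$ to a vector no larger than $\bar{\boldsymbol p}$. The iterates therefore increase, stay below $\bar{\boldsymbol p}$, and converge to a fixed point. ∎

The central step is the following statement about the critical threshold.

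**Lemma 2.** *If $\theta=\theta_N$, then for any powers $\boldsymbol s$, every positive $\boldsymbol t$ with $\sum_i t_i\le1$ is feasible.*

*Proof.* See Appendix A. ∎

To reach larger thresholds, we compare a network with one that has both a smaller threshold and a smaller path loss exponent.

**Lemma 3.** *Let $0<\theta'<\theta$, $a'=\theta'/(1+\theta')$ and $\gamma=(1+\theta')/(1+\theta)$. Let $\boldsymbol\tau'$ denote throughput with threshold $\theta'$ and powers $s_i^\gamma$. Then for every $\boldsymbol p'\in(0,1]^N$,*
$$\tau_i\Big(\frac{a'}{a}\boldsymbol p'\Big)\ge\frac{a'}{a}\,\tau_i'(\boldsymbol p')\qquad\text{for all } i.$$
*Unless $\boldsymbol r$ is a ring, all $N$ inequalities are strict.*

*Proof.* Let $y=s_i/s_j$, and let $b'_{ij}$ be the coefficients of the second network. Since $0<\gamma<1$, we have $y^\gamma-1\le\gamma(y-1)$, strictly if $y\neq1$. Hence
$$\frac{a'}{b'_{ij}}=1+\frac{y^\gamma-1}{1+\theta'}\le1+\frac{y-1}{1+\theta}=\frac a{b_{ij}}.$$
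With $\boldsymbol p=(a'/a)\boldsymbol p'$, this reads $b_{ij}p_j\le b'_{ij}p'_j$, and (1) gives the claim. If $\boldsymbol r$ is not a ring, then every $i$ has some $j$ with $y\ne1$. ∎

In the other direction, unequal mean powers never raise total throughput above the equal-power optimum studied in [8].

**Lemma 4.** *For any $\theta$, $\boldsymbol s$ and $\boldsymbol p$, we have $T\le1/c_N$.*

*Proof.* See Appendix C. ∎

Together, these lemmas place every achievable region between two explicit sets.

**Theorem 1.** *For all $N\ge2$, $\theta>0$, $\beta>0$ and every position vector $\boldsymbol r$,*
$$\Big\{\boldsymbol h>0:\sum_i\frac1{h_i}\le\frac1{C_N}\Big\}\subseteq H(\boldsymbol r)\subseteq\Big\{\boldsymbol h>0:\sum_i\frac1{h_i}\le\frac1{c_N}\Big\}.$$

*Proof.* The second inclusion is Lemma 4. For the first, by Lemma 1 it suffices to show that every positive $\boldsymbol t$ with $\sum_i t_i\le1/C_N$ is feasible.

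If $\theta\le\theta_N$, then $C_N=1$. The claim follows from Lemma 2, because each $\tau_i(\boldsymbol p)$ is strictly decreasing in $\theta$.

If $\theta>\theta_N$, apply Lemma 3 with $\theta'=\theta_N$, so that $a'/a=1/C_N$. By Lemma 2, $C_N\boldsymbol t$ is feasible in the second network. Hence $\boldsymbol t$ is feasible in the original one. ∎

## IV. Performance Bounds with Perfect Topology Information

We now let the transmission probabilities be optimized for the given position vector.

### A. Min-Max, Average and Proportionally Fair AoI

Define
$$h^{MM}(\boldsymbol r)=\min_{\boldsymbol p}\max_i h_i,\qquad h^{S}(\boldsymbol r)=\min_{\boldsymbol p}\frac1N\sum_i h_i,\qquad h^{PF}(\boldsymbol r)=\min_{\boldsymbol p}\Big(\prod_i h_i\Big)^{1/N}.$$
The last quantity is the geometric mean AoI of the proportionally fair policy. In this notation, [4, Theorem 5] bounds $h^S/N$ and $h^{MM}/N$. The following is our main theorem.

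**Theorem 2.** *For all $N\ge2$, $\theta>0$, $\beta>0$ and every position vector $\boldsymbol r$,*
$$c_N\le\frac{h^{PF}(\boldsymbol r)}N\le\frac{h^{S}(\boldsymbol r)}N\le\frac{h^{MM}(\boldsymbol r)}N\le C_N. \tag{3}$$
*Moreover, each of the three normalized metrics has the following properties.*

*(a) Its supremum over $\boldsymbol r$ equals $C_N$.*

*(b) If $\theta\ge\theta_N$, rings attain the supremum, and if $\theta>\theta_N$, only rings do. If $\theta<\theta_N$, the supremum is not attained, and is approached by $r_i=\eta^{\,i}$ as $\eta\to0$.*

*(c) If $\theta\ge1$ or $\theta\le1/(N-1)$, its infimum over $\boldsymbol r$ equals $c_N$.*

*Proof.* The harmonic mean of the $h_i$ is $N/T\ge Nc_N$. It is at most their geometric mean, which is at most their arithmetic mean, which is at most their maximum. By Theorem 1, the vector with all entries equal to $NC_N$ is achievable. This proves (3).

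On a ring, $b_{ij}=a$. The maximum of $p(1-ap)^{N-1}$ over $0\le p\le1/a$ is $1/(aNe_N)$, so
$$\prod_i\tau_i=\prod_jp_j(1-ap_j)^{N-1}\le(aNe_N)^{-N}.$$
Thus $h^{PF}\ge aNe_N$, and rings attain $C_N$ when $\theta\ge\theta_N$.

Next take $r_i=\eta^{\,i}$ and let $\eta\to0$. Then $\tau_i\to p_i\prod_{j>i}(1-p_j)$ uniformly in $\boldsymbol p$. These limits sum to $1-\prod_j(1-p_j)\le1$, and they all equal $1/N$ when $p_i=1/i$. So all three normalized metrics tend to $1$. This proves (a) for $\theta<\theta_N$. It also proves (c) for $\theta\ge1$, where $c_N=1$.

Suppose that $\theta<\theta_N$, or that $\theta>\theta_N$ and $\boldsymbol r$ is not a ring. Then the comparison in the proof of Theorem 1 is strict at every node, so $h^{MM}<NC_N$. This completes (b).

Finally, if $\theta\le1/(N-1)$, the minimum defining $c_N$ occurs at $K=N$. A ring with all $p_i=1$ then has $h_i=(1+\theta)^{N-1}=Nc_N$, which completes (c). ∎

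At $\theta=1$, the exact infimum and supremum are $1$ and $e_N/2<e/2$. Letting $N\to\infty$ recovers the bound of [4]. For $\theta\le1/(e-1)$, every network of every size can keep the AoI of all its nodes below $N$.

Neither constant in Theorem 1 can be improved uniformly in $\boldsymbol r$. For $C_N$, this follows from part (a). For $c_N$, take a ring and a minimizing $K$, let $K$ nodes always transmit, and let the other probabilities tend to zero.

### B. Weighted Sum AoI

Theorem 1 also handles unequal weights, through the square-root allocation familiar from randomized scheduling [11].

**Corollary 1.** *For any positive weights $\boldsymbol\alpha$ and any $\boldsymbol r$,*
$$c_N\Big(\sum_i\sqrt{\alpha_i}\Big)^2\le\min_{\boldsymbol p}\sum_i\alpha_ih_i\le C_N\Big(\sum_i\sqrt{\alpha_i}\Big)^2.$$
*For each $N$, $\theta$ and $\beta$, these are the best constants valid for all $\boldsymbol\alpha$ and $\boldsymbol r$.*

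*Proof.* By Cauchy–Schwarz, $(\sum_i\sqrt{\alpha_i})^2\le T\sum_i\alpha_ih_i$, and Lemma 4 gives the lower bound. For the upper bound, $h_i=C_N\sum_j\sqrt{\alpha_j/\alpha_i}$ is achievable by Theorem 1.

Equal weights show that $C_N$ is best possible. For $c_N$, take a ring and a minimizing $K$. Give $K$ nodes weight $1$ and probability $1$, and give the rest weight $\eta^2$ and probability $\eta$. As $\eta\to0$, the weighted sum tends to $K(1+\theta)^{K-1}=c_NK^2$, while $\sum_i\sqrt{\alpha_i}\to K$. ∎

## V. Meeting the Bound Without Topology Information

The denominator in (2) is the probability that a transmission by node $i$ is decoded. If each node knows this probability exactly in each round, the upper bound can be met without any location information.

**Corollary 2.** *Start from $p_i=1/(NC_N)$. In each round, let all nodes simultaneously replace $p_i$ by $1/(NC_Ng_i)$, where $g_i=\tau_i/p_i$ is the current conditional success probability. For every $\boldsymbol r$, the probabilities stay in $(0,1]$ and converge to a policy with $h_i=NC_N$ for all $i$.*

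*Proof.* This is (2) from its first iterate onward, with $t_i=1/(NC_N)$. That vector is feasible by Theorem 1. ∎

The limiting policy meets the worst-case guarantee, although it need not be optimal for the given topology.

## VI. Numerical Results

The table evaluates the formulas to three decimals. The last column is the normalized guarantee inherited from the collision channel [6].

| $N$ | $\theta_N$ | $C_N$, $\theta=0.5$ | $C_N$, $\theta=0.7$ | $C_N$, $\theta=1$ | $C_N$, $\theta=3$ | $e_N$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 1 | 1 | 1 | 1.500 | 2 |
| 3 | 0.800 | 1 | 1 | 1.125 | 1.688 | 2.250 |
| 5 | 0.694 | 1 | 1.005 | 1.221 | 1.831 | 2.441 |
| 10 | 0.632 | 1 | 1.063 | 1.291 | 1.936 | 2.581 |
| 50 | 0.591 | 1 | 1.108 | 1.346 | 2.018 | 2.691 |
| $\infty$ | 0.582 | 1 | 1.119 | 1.359 | 2.039 | 2.718 |

The upper bound of [4] is the entry $1.359$. At $\theta=0.7$, the worst topology depends on network size, with the ring taking over at $N=5$. For the parameters $N=7$ and $\theta=3.16$ used in [5], the worst-case min-max AoI in our model is about $13.4$ slots, compared with $17.7$ from the collision bound.

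## VII. Conclusion

We found the exact worst-case AoI of optimized stationary random access under interference-limited Rayleigh capture, for all network sizes, thresholds and path loss exponents. We also identified the threshold at which the worst topology changes, and gave sharp uniform bounds on the achievable region and on weighted sum AoI.

For equal weights and $1/(N-1)<\theta<1$, the lower bound in (3) holds, but we have not determined the exact best case. Other open directions include different fading laws, and a version of Corollary 2 with estimated success probabilities.

## Appendix

### A. Proof of Lemma 2

If $N=2$, then $\theta=1$ and $T=p_1+p_2-p_1p_2$. Along the edges from $\boldsymbol p=(1,0)$ through $(1,1)$ to $(0,1)$, we have $T=1$, while $\tau_1$ moves continuously from $1$ to $0$. This proves the lemma in that case. From now on, let $n=N-1\ge2$ and $\theta=\theta_N$, so that $0.58<\theta\le0.8$.

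We will choose an extremal network and examine what happens when its strongest node is moved. Two inequalities needed at the end are proved in Appendix B.

**Step 1: Duality.** We describe boundary points through weighted logarithmic throughput, as in [12] and [4]. For a network of $K$ nodes and a probability vector $\boldsymbol\lambda$, let
$$G(\boldsymbol\lambda,\boldsymbol s)=\inf_{\boldsymbol p\in(0,1]^K}\sum_i\lambda_i\log\frac{\lambda_i}{\tau_i(\boldsymbol p)},$$
with $0\log0=0$. Let $Q$ be the matrix with $Q_{ii}=0$ and $Q_{ij}=b_{ij}p_j/(1-b_{ij}p_j)$ for $i\ne j$. Write $\operatorname{sp}(Q)$ for its spectral radius. Each $\log\tau_i$ is concave in $\boldsymbol p$, and
$$p_j\frac{\partial}{\partial p_j}\sum_i\lambda_i\log\tau_i=\lambda_j-\sum_i\lambda_iQ_{ij}. \tag{4}$$

**Lemma 5.** *Fix $\boldsymbol s$.*

*(i) If $G(\boldsymbol\lambda,\boldsymbol s)\le-\log\kappa$ for all $\boldsymbol\lambda$, then every positive $\boldsymbol t$ with $\sum_it_i\le\kappa$ is feasible.*

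*(ii) Suppose $\boldsymbol p\in(0,1]^K$ has either $\operatorname{sp}(Q)=1$, or $\operatorname{sp}(Q)<1$ and $p_K=1$. Then $G(\boldsymbol\lambda,\boldsymbol s)\ge-\log T(\boldsymbol p)$ for some $\boldsymbol\lambda$.*

*Proof.* By Jensen's inequality, every positive $\boldsymbol t$ satisfies
$$\sum_i\lambda_i\log(\lambda_i/t_i)\ge-\log\sum_it_i. \tag{5}$$

(i) The componentwise logarithms of feasible vectors form a closed, convex, downward closed set. If $\boldsymbol t$ is infeasible, strict separation gives a probability vector $\boldsymbol\lambda$ with $\sum_i\lambda_i\log t_i>\sup_{\boldsymbol p}\sum_i\lambda_i\log\tau_i$. Then (5) gives $G>-\log\kappa$, a contradiction.

(ii) In the first case, take $\boldsymbol\lambda$ to be a nonnegative left Perron eigenvector of $Q$. In the second, take it proportional to the last row of $(I-Q)^{-1}=\sum_{l\ge0}Q^l$. Then (4) vanishes for all $j$, except that in the second case it is positive for $j=K$, where $p_K=1$. By concavity, $\boldsymbol p$ attains the infimum defining $G$. Now apply (5) with $\boldsymbol t=\boldsymbol\tau(\boldsymbol p)$. ∎

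**Step 2: An extremal network.** Rescale the given powers to lie in $[\epsilon,1]$ for some $0<\epsilon<1$. Keeping $\theta=\theta_N$, maximize $G$ over all $K\le N$, all $\boldsymbol s\in[\epsilon,1]^K$ and all $\boldsymbol\lambda$. As an infimum of continuous functions, $G$ is upper semicontinuous, so the maximum is attained. Write it as $-\log T^*$. By Lemma 5(i), it suffices to prove that $T^*\ge1$.

Fix a maximizer. Deleting nodes of zero weight does not change $G$, since their probabilities may tend to zero in the infimum. We may therefore assume $\boldsymbol\lambda>0$. After relabeling and scaling up, the strongest node has $s_K=1$. If $K=1$, then $T^*=1$, so assume $K\ge2$.

By Lemmas 5(i) and 1, some $\boldsymbol p\in(0,1]^K$ has $\boldsymbol\tau(\boldsymbol p)=T^*\boldsymbol\lambda$. This $\boldsymbol p$ has total throughput $T^*$ and attains the infimum defining $G$. Hence (4) is nonnegative for all $j$, and is zero when $p_j<1$. We draw two consequences.

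First, since $\lambda_i=\tau_i/T^*$, expression (4) equals $(p_j/T^*)\,\partial T/\partial p_j$. Thus
$$\partial T/\partial p_K\ge0,\quad\text{with equality if }p_K<1. \tag{6}$$

Second, for $j<K$ we have $\lambda_KQ_{Kj}>0$, and so $\sum_{i<K}\lambda_iQ_{ij}<\lambda_j$. The submatrix $Q'$ on the first $K-1$ nodes therefore has $\operatorname{sp}(Q')<1$.

**Step 3: Moving the strongest node.** In the rest of this proof, $j$ and $k$ range over $1,\dots,K-1$. Let $u_j=p_j\prod_{k\ne j}(1-b_{jk}p_k)$ be the throughput of node $j$ when node $K$ is silent. Put
$$T_0=\sum_ju_j,\qquad L(y)=\prod_j\big(1-b(y,s_j)p_j\big),\qquad M(y)=L(y)-\sum_ju_j\,b(s_j,y).$$
If node $K$ is given power $y$ and probability $q$, and the other nodes are unchanged, the total throughput is $T_0+qM(y)$. By (6),
$$M(1)\ge0,\qquad T^*=T_0+M(1). \tag{7}$$

Fix $y\in[\epsilon,1]$ and increase $q$ from $0$ to $1$. At $q=0$, the last column of the new matrix $Q$ vanishes, so its spectral radius is $\operatorname{sp}(Q')<1$. By continuity, some $q\in(0,1]$ satisfies the hypothesis of Lemma 5(ii). The definition of $T^*$ then gives $T_0+qM(y)\ge T^*$. By (7), $qM(y)\ge M(1)\ge0$, and hence
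$$M(y)\ge M(1)\qquad\text{for all }y\in[\epsilon,1]. \tag{8}$$

**Step 4: Consequences of extremality.** Define
$$\pi_j=\frac{u_jb_{jK}}{L(1)},\qquad \pi_0=\frac{M(1)}{L(1)},\qquad m=\sum_j\pi_js_j,\qquad z_j=Q_{Kj},\qquad Z=\sum_jz_j.$$
Then $\pi_j>0$, $\pi_0\ge0$ and $\pi_0+\sum_j\pi_j=1$. In particular, $0<m\le1$.

Since $(1-b_{jK})/b_{jK}=s_j/\theta$, equation (7) gives $T^*=L(1)(1+m/\theta)$. Also, $1/L(1)=\prod_j(1+z_j)$, a product of at most $n$ factors. Padding it with ones and applying AM–GM,
$$T^*\ge\frac{1+m/\theta}{(1+Z/n)^n}. \tag{9}$$
It remains to bound $Z$ in terms of $m$.

For $0<y\le1$, the function
$$\psi_y(x)=\frac{b(x,y)}{b(x,1)}=y+\frac{\theta y(1-y)}{\theta y+x}$$
is convex and nonincreasing on $x\ge0$, with $\psi_y(0)=1$. Dividing (8) by $L(1)$ and using Jensen's inequality, for $y\in[\epsilon,1]$ we obtain
$$\frac{L(y)}{L(1)}\ge\pi_0\psi_y(0)+\sum_j\pi_j\psi_y(s_j)\ge\psi_y(m).$$
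If $y\ge m$, then $\psi_y(m)\ge\psi_y(y)=(\theta+y)/(1+\theta)$. Therefore
$$\frac{L(1)}{L(s_j)}\le\frac{1+\theta}{\theta+s_j}\qquad\text{whenever }s_j\ge m. \tag{10}$$

Inequality (8) also gives $M'(1)\le0$. After differentiating and dividing by $L(1)$, this reads
$$\sum_j\frac{z_j}{1+\theta s_j}\le\sum_jf_j,\qquad\text{where } f_j=\frac{\pi_js_j}{\theta+s_j}. \tag{11}$$

Let $\rho_j=z_j/((1+\theta s_j)f_j)$ be the ratio of corresponding terms in (11). Substituting the definitions gives
$$\rho_j=\Big(\frac{\theta+s_j}{1+\theta s_j}\Big)^2\omega_j,\qquad \omega_j=\prod_{k\ne j}\frac{1-b_{Kk}p_k}{1-b_{jk}p_k}=\frac{L(1)}{L(s_j)}\cdot\frac{1-ap_j}{1-b_{Kj}p_j}.$$
Because node $K$ is the strongest, $b_{Kk}\le b_{jk}$ and $b_{Kj}\le a$. Thus
$$1\le\omega_j\le L(1)/L(s_j). \tag{12}$$
Finally,
$$\sum_jf_j\frac{(s_j-m)(\theta+s_j)}{s_j}=\sum_j\pi_j(s_j-m)=m\pi_0\ge0. \tag{13}$$

**Step 5: Conclusion.** Let the random pair $(x,\rho)$ equal $(s_j,\rho_j)$ with probability proportional to $f_j$. By (10)–(13), it satisfies the hypotheses of Lemma 6 below. Moreover, $Z=\sum_jf_j\rho_j(1+\theta s_j)$ and $m=\sum_jf_j(\theta+s_j)$. Lemmas 6 and 7 now give
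$$Z=m\,\frac{\mathbb E[\rho(1+\theta x)]}{\theta+\mathbb E[x]}\le\frac{m(4+m)}{4\theta+(5-4\theta)m}\le n\Big[\Big(1+\frac m\theta\Big)^{1/n}-1\Big].$$
By (9), $T^*\ge1$. ∎

### B. Two Inequalities

In this appendix, $0<m\le1$ and $D=4\theta+(5-4\theta)m$.

**Lemma 6.** *Let $0.58\le\theta\le0.8$. Let $x\in(0,1]$ and $\rho$ be random variables taking finitely many values, with*
$$\mathbb E[\rho]\le1,\qquad \mathbb E\big[(x-m)(\theta+x)/x\big]\ge0.$$
*Suppose also that*
$$\rho\ge\frac{(\theta+x)^2}{(1+\theta x)^2}\ \text{ always},\qquad \rho\le\frac{(1+\theta)(\theta+x)}{(1+\theta x)^2}\ \text{ when }x\ge m.$$
*Then $D\,\mathbb E[\rho(1+\theta x)]\le(4+m)(\theta+\mathbb E[x])$.*

*Proof.* Put
$$X=\mathbb E[x],\quad V=\mathbb E\Big[\frac{(x-m)^2}x\Big],\quad W=\mathbb E[x(1-x)^2],\quad \delta=\mathbb E[(\rho-1)(x-m)].$$
The identity
$$\frac{m(x-m)(\theta+x)}{x}=(\theta+m)(x-m)-\frac{\theta(x-m)^2}{x}$$
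gives
$$\theta V\le(\theta+m)(X-m). \tag{14}$$
In particular, $m\le X$.

Since $\mathbb E[\rho]\le1$, we have $\mathbb E[\rho(1+\theta x)]\le1+\theta X+\theta\delta$. It therefore suffices to show $\theta D\delta\le R$, where
$$\begin{aligned}R&=(4+m)(\theta+X)-D(1+\theta X)\\&=(1-\theta)\big[(5+(4\theta-1)X)(X-m)+(4\theta-1)X(1-X)\big].\end{aligned}$$
Both terms in the bracket are nonnegative. Hence $R\ge0$, and by AM–GM,
$$R^2\ge20(1-\theta)^2(4\theta-1)\,(X-m)X(1-X). \tag{15}$$

We next bound $\delta$. Since $(1+\theta x)^2\ge1+x$,
$$1-\rho\le\frac{(1-\theta^2)(1-x^2)}{(1+\theta x)^2}\le(1-\theta^2)(1-x).$$
When $x\ge m$, put $v=1/(1+\theta x)\in(0,1]$. The upper bound on $\rho$ becomes
$$\rho-1\le(1-x)\big(\theta v-(1-\theta^2)v^2\big)\le(1-x)(0.8v-0.36v^2)\le0.44(1-x).$$
With $\mu=\max\{0.44,\,1-\theta^2\}$, these bounds and Cauchy–Schwarz give
$$\delta\le\mu\,\mathbb E\big[(1-x)|x-m|\big]\le\mu\sqrt{VW}. \tag{16}$$

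Let $P(X)=(0.8+X)(3.2+1.8X)^2$. Since $D=4\theta(1-m)+5m$, $\theta\le0.8$ and $m\le X$, we have $(\theta+m)D^2\le P(X)$. We claim that
$$P(X)\,W\le\tfrac{45}4X(1-X). \tag{17}$$
Let $w(x)$ equal $x(1-x)^2$ on $[0,\frac12]$ and $(1-x)/4$ on $[\frac12,1]$. This function is concave and dominates $x(1-x)^2$, so $W\le w(X)$. There are two cases.

- For $X\ge\frac12$, we need $P(X)\le45X$. This holds because $P$ is convex, $P(\frac12)=21.853<22.5$ and $P(1)=45$.
- For $X\le\frac12$, we need $(1-X)P(X)\le11.25$. The left side is log-concave. At $X=0.4$, its value is $11.063808$ and its logarithmic derivative is $\frac{45}{49}-\frac56\in(0,0.1)$. The tangent bound on its logarithm shows that it is at most $11.07e^{0.01}<11.25$ on $[0,\frac12]$.

This proves (17). Combining (14), (17) and $\theta\le0.8$,
$$\big(\theta D\mu\sqrt{VW}\big)^2\le\theta\mu^2(\theta+m)D^2\,W(X-m)\le9\mu^2(X-m)X(1-X).$$

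By (15) and (16), it remains to check that $9\mu^2\le20(1-\theta)^2(4\theta-1)$. The right side decreases on $[0.58,0.8]$ to the value $1.76$, which exceeds $9(0.44)^2=1.7424$. For $\mu=1-\theta^2$, the condition reads $9(1+\theta)^2\le20(4\theta-1)$. This holds at $\theta=0.58$ and at $\theta=0.8$, and hence between them by convexity. ∎

**Lemma 7.** *If $n=N-1\ge2$ and $\theta=\theta_N$, then*
$$\phi(m):=n\big[(1+m/\theta)^{1/n}-1\big]\ge\frac{m(4+m)}D.$$

*Proof.* A complete Bernstein function is a function on $(0,\infty)$ of the form
$$f(x)=A+Bx+\int_{(0,\infty)}\frac{x}{x+t}\,\sigma(dt),$$
where $A,B\ge0$ and $\sigma$ is a positive measure for which the integral is finite. The representation shows that $f$ is concave, and that $f(x)-f(0+)$ and $f(1+x/\theta)$ are in the same class. We use two standard facts [13, Chs. 6–7]. The function $x^{1/n}$ is in this class, and if $f\not\equiv0$ is in the class, then so is $x/f(x)$.

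It follows that $\phi$ and $\phi_1(m)=m/\phi(m)$, viewed as functions on $(0,\infty)$, are complete Bernstein functions. Expanding at zero,
$$\phi_1(m)=\theta+\frac{n-1}{2n}m+O(m^2).$$
So $\phi_2(m)=m/(\phi_1(m)-\theta)$ is also in the class. It is therefore concave, with $\phi_2(0+)=2n/(n-1)$. Since $1+1/\theta=(1+1/n)^n$, we have $\phi(1)=1$ and $\phi_2(1)=1/(1-\theta)$.

By the binomial theorem, for $n\ge2$,
$$e_N\ge2+\frac{(n-1)(2n-1)}{3n^2}\ge2+\frac{2(n-1)}{3n+2}.$$
Thus $\theta\le(3n+2)/(5n)$, which is equivalent to $\phi_2(0+)\ge4/(5(1-\theta))$. Concavity now gives $\phi_2(m)\ge(4+m)/(5(1-\theta))$ on $(0,1]$. Hence
$$\frac m{\phi(m)}=\theta+\frac m{\phi_2(m)}\le\theta+\frac{5(1-\theta)m}{4+m}=\frac D{4+m}.\qquad∎$$

### C. Proof of Lemma 4

Rescale the given powers to lie in $[1,S]$ for some $S>1$, and maximize $T$ over $\boldsymbol s\in[1,S]^N$ and $\boldsymbol p\in[0,1]^N$. Since $T$ is affine in each $p_i$, some maximizer has $\boldsymbol p\in\{0,1\}^N$, as in [8]. Delete the silent nodes, and let $K\ge1$ be the number remaining. Relabel and rescale so that the weakest has $s_1=1$. We show that $T\le K(1+\theta)^{1-K}$.

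Silencing node $i$ multiplies each other $\tau_j$ by $1+\theta s_i/s_j$, and cannot increase $T$. Therefore
$$\frac{\tau_i}{s_i}\ge\theta\sum_{j\ne i}\frac{\tau_j}{s_j}. \tag{18}$$
Summing over $i$ gives $(K-1)\theta\le1$.

If $K=1$, then $T=1$. If $K=2$, then $\theta\le1$, and with $x=s_2$,
$$T=1+\frac{(1-\theta^2)x}{(1+\theta x)(\theta+x)}\le1+\frac{1-\theta^2}{(1+\theta)^2}=\frac2{1+\theta}.$$

Now let $K\ge3$, so that $\theta\le\frac12$. Increasing $s_1$ cannot increase $T$, so
$$\frac{\partial T}{\partial s_1}=\sum_{j>1}\big(\tau_1b_{1j}-\tau_jb_{j1}\big)\le0. \tag{19}$$
Since $b_{j1}\le\theta/s_j$, inequalities (18) and (19) imply $\sum_{j>1}b_{1j}\le1$.

Fix $j>1$ and put $x=s_j$. Then $\sum_{k\ne1,j}b_{1k}\le1-b_{1j}=1/(1+\theta x)$. Using (1) and the inequality $\prod_k(1-y_k)\ge1-\sum_ky_k$ for $y_k\in[0,1]$,
$$\frac{\tau_1b_{1j}}{\tau_jb_{j1}}=\Big(\frac{\theta+x}{1+\theta x}\Big)^2\prod_{k\ne1,j}\Big(1-\frac{x-1}{x}\,b_{1k}\Big)\ge\Big(\frac{\theta+x}{1+\theta x}\Big)^2\frac{1+\theta x^2}{x(1+\theta x)}.$$
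This ratio equals $1$ if $x=1$. If $x>1$, then $(1+\theta x)^2\le(1+\theta)(1+\theta x^2)$ and $(1-\theta)(x+1)>1$, so
$$\Big(\frac{\theta+x}{1+\theta x}\Big)^2=1+\frac{(1-\theta^2)(x^2-1)}{(1+\theta x)^2}>1+\frac{x-1}{1+\theta x^2}=\frac{x(1+\theta x)}{1+\theta x^2},$$
and the ratio exceeds $1$.

Every term of (19) is therefore nonnegative, and is positive unless $s_j=1$. Hence all powers are equal, and $T=K(1+\theta)^{1-K}\le1/c_N$. ∎
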